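# The Price of the Round Trip: Limits of Joint Routing and Client Selection on Time-Varying Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—In on-orbit federated learning (FL), a selected client must download the model, train it, and upload its update within one round. Zhao et al. model this by two unicast flows on a time-varying graph, each separately subject to integer link capacities. We study how well this joint problem can be solved in polynomial time, on worst-case graphs and with given client utilities. If all capacities are at most $c$, we attain the optimal utility while exceeding each capacity by $O(\log c)$. Their two-stage decomposition can require $c/4$. If all capacities are at least $c$, utilities are nonnegative, and fewer clients than requested may be selected, we lose an $O((\log c)/c)$ fraction of the utility and exceed no capacity. We prove that both orders are optimal unless P = NP. Last, we prove that the shortest feasible round is NP-hard to approximate within any additive constant, even if all capacities are one and the topology changes only once.

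**Index Terms**—Satellite networks, federated learning, client selection, time-varying graphs, hardness of approximation.

## I. INTRODUCTION

When FL runs entirely on satellites, the model and the updates travel over links that appear and disappear during a round. Zhao et al. [1] formulate client selection and routing in this setting as a joint optimization problem. Their algorithm, UBNF, first schedules the downloads, and then selects the clients and routes the uploads.

The two stages are coupled by the training time. A client that receives the model early competes for download capacity, and one that receives it late competes for upload capacity. We ask how much spare capacity, or spare time, an efficient algorithm needs to resolve this coupling.

The study in [1] gives no approximation guarantee. With a single bottleneck link, the problem contains the unit-time two-machine flow shop with delays, which is NP-hard to solve exactly [2]. In general it is an intersection of three matroids, for which the work in [3] obtains half the optimal utility, or the full utility with capacities multiplied by a constant. Logarithmic additive errors are known for prefix constraints [4], [5], and are unavoidable when rounding a fractional solution on three permutations [6]. The latter is an integrality gap, and does not by itself restrict algorithms. The authors of [7] prove hardness for choosing among intervals, with a multiplicative objective. To our knowledge, neither tight additive bounds for two coupled flows nor an unbounded additive hardness for the round length has been published.

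We borrow several ideas. Lemma 2 is Pálvölgyi's set system [8], see also [9, Sec. 5]. The rapidly growing trees in Lemma 4 follow the gap construction for fire containment in [10]. We also recall two trees competing for common items in a 2026 OpenAI preprint on bin packing. We could not check that text, and claim no priority for this device. Lemma 6 is Bohus's argument [4], and rounding one binary digit at a time is from [11].

Our contributions, all for the model of [1] with integer capacities, are as follows: 1) For every sufficiently large fixed $c$, and capacities between $c$ and $2c$, we prove that $\Omega(\log c)$ spare capacity or an $\Omega((\log c)/c)$ loss of clients is unavoidable unless P = NP. 2) We prove that no constant extension of the round suffices unless P = NP, even with a single topology change. 3) For given utilities, we match the first pair of bounds up to constant factors on all time-varying graphs. 4) We show that the two-stage decomposition can need spare capacity linear in $c$.

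## II. SYSTEM MODEL

### A. Routing Model

We consider one round with $I$ satellites, a server $s$, and snapshots $1,\dots,K$. Snapshot $k$ ends at time $h^k$. The time-varying graph has a node $(i,k)$ for each satellite $i$ and snapshot $k$. A link within a snapshot gives two opposite arcs of the same positive integer capacity. Caching arcs from $(i,k)$ to $(i,k+1)$ are never binding.

Each available client $i$ has a training time $H_i$ and a utility $w_i$. The other satellites only relay. A *schedule* serves a set of clients. For each of them, the download ends in some snapshot $a$ and the upload starts in some snapshot $b$, with

$$h^{b-1}-h^a\ge H_i. \tag{1}$$

An integral flow $\phi^\downarrow$ carries one unit from $(s,1)$ to each such $(i,a)$. A possibly fractional flow $\phi^\uparrow$ carries one unit from each such $(i,b)$ to $(s,K)$. As in [1], the capacities apply to the two flows separately. A schedule has *overload* at most $\Delta$ if neither flow exceeds any link capacity by more than $\Delta$. Absent links remain absent.

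### B. Problem Formulation

Because of caching, an upload may as well start in the earliest snapshot allowed by (1). An *option* of client $i$ is a snapshot $a$ together with this earliest $b\le K$. Its terminals are $(i,a)$ and $(i,b)$, and its utility is $w_i$. Denote by $\Omega_i$ the options of $i$, and by $\Omega$ all options.

We reverse the arcs for uploading, so that both flows have a single source. A flow *serves* $x\in\mathbb R_{\ge0}^\Omega$ if it delivers $x_\omega$ to the corresponding terminal of each option $\omega$. For a required number $m$ of clients, the joint problem is

$$\max_{x\in\{0,1\}^\Omega} w\cdot x\quad\text{s.t.}\quad x(\Omega_i)\le1,\quad x(\Omega)=m,\quad \phi^\downarrow,\phi^\uparrow\text{ serve }x\text{ within capacity}. \tag{2}$$

This is problem (16) of [1], with $w_i$ the negated objective coefficient. In [1] the coefficients become known only after training. Our algorithm takes them as input, whereas our lower bounds concern feasibility alone.

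We often use flow integrality [12]: if $\phi$ serves an integer vector, then so does an efficiently computable integral flow bounded by $\lceil\phi\rceil$. Logarithms are to base two.

We remark that once the downloads are fixed, (2) is a minimum cost flow problem. One joins an auxiliary node to each upload terminal by a unit arc of cost $-w_i$, and routes $m$ units. The NP-hardness proof for that stage [1, Thm. 4] uses links whose capacity is a fraction of one client's demand, so it does not cover integer capacities. The hardness below comes from the coupling.

## III. LOWER BOUNDS

### A. Switches

A *line system* has download lines and upload lines. A line is an ordered set of *checkpoints*, each with a nonnegative integer threshold. Every *job* is attached to one line of each kind. It must choose one of its *placements*, which loads some checkpoints of these two lines by one unit. The *excess* of a checkpoint is its load minus its threshold.

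A job *joins* a set $A$ of download checkpoints to a set $B$ of upload checkpoints if one placement loads exactly $A$, one loads exactly $B$, and every placement loads all of $A$ or all of $B$.

A *switch of strength $R$* is a line system with one download line and one upload line, containing nonempty sets $A$ and $B$ respectively, such that:

- **(S1)** Some choice of placements has no positive excess, and has excess at most $-R$ throughout $A$. Another choice does the same for $B$.
- **(S2)** For every choice, some set $Z$ of at most two checkpoints meets $A\cup B$ and has nonnegative total excess.

Thus a switch can free $R$ units on either side, but cannot share this gain between the sides.

We reduce from formulas in which every clause has three distinct variables and every variable occurs in five clauses. For some $\eta>0$, it is NP-hard to distinguish such formulas that are satisfiable from those in which every assignment violates at least an $\eta$ fraction of the clauses [13, Prop. 2.1.2]. We call the latter *far from satisfiable*.

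Given a formula and a switch of strength $R=5\rho$, build the following system. Each new checkpoint forms a line of its own.

1) *Variables:* For each variable $v$, take a copy of the switch, a download checkpoint $p_v$, and upload checkpoints $q_v,q_{\neg v}$. The three new checkpoints have threshold $R$. Add three groups of $R$ jobs, joining $A$ to $q_v$, $p_v$ to $B$, and $p_v$ to $q_{\neg v}$, respectively.

2) *Clauses:* For each clause $C$, take a download checkpoint $p_C$ of threshold $2\rho$. For each literal $l\in C$, add $\rho$ jobs joining $p_C$ to $q_l$.

**Lemma 1.** *If the formula is satisfiable, some choice has no positive excess. If it is far from satisfiable, then under every choice at least an $\eta/20$ fraction of the lines contain a checkpoint of excess at least $\rho/13$.*

*Proof.* Take a satisfying assignment. If $v$ is true, free $A$ by (S1) and put the three groups on $A$, $p_v$, and $q_{\neg v}$. Otherwise free $B$ and put them on $q_v$, $B$, and $p_v$. The checkpoint of every true literal is still unloaded. In each clause, put the jobs of one true literal $l$ on $q_l$, and the others on $p_C$. As $5\rho=R$, all thresholds hold.

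Now take any choice. Denote by $e(\cdot)$ the sum of the positive excesses in a set of checkpoints. For each variable $v$, apply (S2) to the jobs of its switch to obtain $Z$.

If $Z$ meets $A$, declare $v$ false. At most $e(Z)$ jobs of the first group load $A$, and the rest load $q_v$. Hence at most $e(Z)+e(q_v)$ clause jobs load $q_v$.

Otherwise $Z$ meets $B$, and we declare $v$ true. At most $e(Z)$ jobs of the second group load $B$. Then at most $e(Z)+e(p_v)$ jobs of the third group load $p_v$. Hence at most $e(Z)+e(p_v)+e(q_{\neg v})$ clause jobs load $q_{\neg v}$.

A violated clause has $3\rho$ jobs, of which at most $2\rho+e(p_C)$ load $p_C$. So at most $3\cdot4+1=13$ checkpoints, belonging to the clause or its variables, have positive excesses summing to at least $\rho$. Charge the clause to a line with excess at least $\rho/13$ among these.

Each line is charged at most five times. With $\nu$ variables, there are at least $5\eta\nu/3$ violated clauses and exactly $20\nu/3$ lines. Hence the conclusion. $\square$

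### B. Spare Capacity

In an *interval system*, every job has exactly two placements. The *early* one loads an interval of its download line, and the *late* one loads an interval of its upload line.

**Lemma 2** (after [8])**.** *For every $R\ge1$, there is an interval switch of strength $R$ with at most $4^R$ jobs.*

*Proof.* The jobs are the words over $\{\downarrow,\uparrow\}$ with fewer than $R$ copies of each letter. The download checkpoints are the words that end with their $R$th $\downarrow$ and have fewer than $R$ copies of $\uparrow$. The upload checkpoints are defined symmetrically. Both lines are ordered lexicographically, and all thresholds are $R$. The sets $A$ and $B$ are the whole lines.

Job $u$ loads either the download checkpoints with prefix $u{\downarrow}$, or the upload checkpoints with prefix $u{\uparrow}$. Exactly $R$ jobs can load any given checkpoint. Making all jobs late, or all early, gives (S1).

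For (S2), start with the empty word. Append $\downarrow$ if the current word is an early job, and $\uparrow$ if it is a late job. This ends at a checkpoint with load $R$, which we take as $Z$. $\square$

**Theorem 3.** *There is $\gamma>0$ such that the following holds for every fixed integer $c\ge2^{15}$. Consider instances with six snapshots, link capacities in $[c,2c]$, and $m$ available clients of equal training time. It is NP-hard to distinguish between:*

*(i) all $m$ clients can be served without overload;*

*(ii) every schedule with overload at most $\gamma\log c$ serves at most $\left(1-\gamma\frac{\log c}{c}\right)m$ clients.*

*Proof.* Apply Lemmas 1 and 2 with $\rho=\lfloor(\log c)/15\rfloor$. We obtain an interval system with $\Lambda$ lines and at most $4^R+2R\le c$ jobs per line. Add to each line $c$ padding jobs with empty intervals, attaching their other side to a new line without checkpoints. Every job becomes a client, so $m\le2c\Lambda$. All training times and snapshot durations are one.

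Turn each line into a path of relays starting at $s$, with the checkpoints as designated links. On each of its two paths, a client gets two private relays, its *near tap* and its *far tap*. The checkpoints between them are exactly its interval. The taps of padding jobs lie beyond all checkpoints. The topology is as follows.

| Snapshot | Links |
|---|---|
| 1 | all download paths |
| 2 | each client to its far download tap |
| 3 | each client to its near download tap |
| 4 | each client to its near upload tap |
| 5 | each client to its far upload tap |
| 6 | all upload paths |

For a checkpoint $z$ of threshold $\tau(z)$, denote by $n(z)\ge c$ the number of near taps beyond it. Its link has capacity $\min\{2c,n(z)+\tau(z)\}$. All other links have capacity $2c$.

Suppose a choice has no positive excess. Serve the early jobs with $(a,b)=(2,4)$ and the late jobs with $(3,5)$. The flow on $z$ is $n(z)$ plus the load of $z$, and no path carries more than $2c$ clients. This gives (i).

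Conversely, take a schedule with overload $\Delta$. Clients are isolated in snapshots 1 and 6, so (1) forces $a\in\{2,3\}$ and $b\in\{4,5\}$. Moreover, $a=3$ forces $b=5$.

During snapshots 2 to 5, a client and its four taps are cut off from all other satellites. Hence its download reaches one of its download taps in snapshot 1, and the far one if $a=2$. Likewise, its whole upload leaves from its upload taps in snapshot 6, and from the far one if $b=5$.

Call a job early if it is served with $a=2$, and late otherwise. If $r$ clients of a line are unserved, the flow on each checkpoint $z$ of that line is at least $n(z)-r$ plus the load of $z$. The excess of $z$ is therefore at most $\Delta+r$.

Let the formula be far from satisfiable and $\Delta\le\rho/26$. By Lemma 1, at least $\eta\Lambda/20$ lines have $r\ge\rho/26$. Each client lies on two lines, so the unserved fraction is at least $\eta\rho/(2080c)$. As $\rho\ge(\log c)/30$, the theorem follows. $\square$

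### C. Spare Time

The proof above confines every client to two options by short contacts. In a stable topology, a client can shift its training period freely, and this confinement is lost. We need a switch that tolerates such shifts.

In a *sliding system*, the checkpoints of each line lie at distinct integer positions. A job has an integer length $\lambda$, and its placements are all integers $x$. It loads the download checkpoints at positions greater than $x+\lambda$, and the upload checkpoints at positions less than $x$. We call $[x,x+\lambda]$ its *window*.

**Lemma 4.** *For every $R\ge1$, there is a sliding switch of strength $R$ in which $A$ is a suffix and $B$ is a prefix. Its size and all its numbers are bounded by a tower of twos of height $O(R)$.*

*Proof.* 1) *Trees:* We grow two trees $T^\downarrow$ and $T^\uparrow$ using a first-in first-out queue of node pairs. Initially the queue holds the pair of roots, which have rank zero.

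When the $j$th pair $(u,v)$ is removed, give each of $u$ and $v$ a set of $2^j$ new children of rank $j$. Enqueue $(u',v)$ for each new child $u'$ of $u$ with depth less than $R$. Enqueue $(u,v')$ likewise for the new children of $v$.

The sum of the depths in a pair increases by one per generation. So the process stops after at most $2R$ generations, having removed some number $G$ of pairs. If $g$ pairs belong to the generations up to a given one, at most $2^{g+2}$ belong to those up to the next. This gives the tower bound.

Ranks increase strictly from parent to child, and every node of depth less than $R$ has children. Finally, give each node of depth $R$ a set of $2^{G+1}$ children, called *points*.

2) *Positions:* List all $n$ points in depth-first order, with those of $T^\uparrow$ first, and place them at integers $t_1<\dots<t_n$. Consecutive points whose lowest common ancestor has rank $k$ are at distance $n^{G-k}$. The gap between the trees is $n^G$.

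Put $\lambda_k=n^{G+1-k}-1$. The points below a node of rank $k\ge1$ span at most $\lambda_k$. Every other point is more than $\lambda_k$ away from them.

3) *Jobs and thresholds:* Each point is a checkpoint on both lines. The set $A$ consists of the download checkpoints of $T^\downarrow$, and $B$ of the upload checkpoints of $T^\uparrow$. At $t_i$, the download threshold is $R(i-1)$ and the upload threshold is $R(n-i)$, with $R$ added on $A\cup B$.

There are $Rn$ jobs. For each $j=1,\dots,G$, exactly $2^j$ of them are *sticks* of rank $j$ and length $\lambda_j$. The rest are *fillers* of length $-1$.

4) *Property (S1):* As a reference, imagine $R$ windows $[t_i,t_i]$ at every point. They give loads $R(i-1)$ and $R(n-i)$ at $t_i$.

Consider a node of $T^\downarrow$ of depth between 1 and $R$, with points $t_i,\dots,t_j$. Replace one reference window at each of these points by a single stick of the node's rank at $x=t_i$, together with fillers at $x=t_{i+1},\dots,t_j$. No load changes. Doing this for all such nodes uses each stick once, and replaces all reference windows of $T^\downarrow$.

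Next, replace each reference window at a point $t$ of $T^\uparrow$ by a filler at $x=t+1$. This only raises the upload load at $t$ by one. The resulting excess is $-R$ on $A$ and zero elsewhere. To free $B$, use the sticks in $T^\uparrow$, and use fillers at $x=t$ for the points of $T^\downarrow$.

5) *Property (S2):* The two thresholds at a point sum to $Rn$. A job whose window misses the point loads exactly one of its two checkpoints. It thus suffices to find a point that lies in no stick's window.

Call a node $u$ *clean* if no stick of rank at most that of $u$ contains a point below $u$. The roots are clean. A stick containing a point below a clean node of rank $k$ has length less than $n^{G-k}$. Hence it contains points below only one child of that node. No stick meets both trees.

Suppose both nodes of the $j$th pair are clean. They have $2^{j+1}$ children of rank $j$, while only $2^{j+1}-2$ sticks have rank at most $j$. So one of these children is clean. Either it has depth $R$, or it belongs to a later pair of clean nodes.

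We therefore reach a clean node of depth $R$. It has more points than there are sticks, and each stick contains at most one of them. Hence the conclusion. $\square$

A *hub network* has unit capacities and unit snapshot durations. Up to some snapshot $K_1$, the server is linked to a set of download hubs, and each client is linked to one of them. From then on, the same holds with a set of upload hubs. We write $\log^*$ for the iterated logarithm.

**Theorem 5.** *For every fixed integer $L\ge0$, it is NP-hard to distinguish hub networks in which all available clients can be served in $K$ snapshots from those in which they cannot be served in $K+L$ snapshots. No overload is allowed in either case. For some $\gamma'>0$, this also holds with $L=\lfloor\gamma'\log^* I\rfloor$.*

*Proof.* 1) *Sliding system:* Apply Lemmas 1 and 4 with $\rho>13L$, putting each new checkpoint at position zero. Each job added in Lemma 1 must join a suffix $A'$ to a prefix $B'$, one of which is the only checkpoint on its line. Give it length $\lambda=\min A'-\max B'-1$.

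Every $x\le\max B'$ loads all of $A'$, and every larger $x$ loads all of $B'$. The placements $x=\min B'$ and $x=\max A'-\lambda$ load exactly $A'$ and exactly $B'$, as required.

Choose an integer $P$ such that all checkpoints, and both window ends of these placements and of those in (S1), have absolute value less than $P$. Give download position $p$ the index $P+p$, and upload position $q$ the index $P-q$.

A placement of job $e$ is now any integer pair $(\alpha,\beta)$ with $\alpha+\beta=M_e:=2P+2+\lambda_e$, where $\beta=P+1-x$. It loads the download indices at least $\alpha$ and the upload indices at least $\beta$.

Let $N$ bound all thresholds and the number of jobs per line. On each line, for $1\le k\le 2P$, denote by $\tau_k$ the threshold at index $k$, or $N$ if there is no checkpoint there. Put $\tau_0=0$.

2) *Network:* Each line becomes a hub. Each job becomes a client with *budget* $D_e=2N(M_e-1)$. For each line and index $k$, add $2N-\tau_k+\tau_{k-1}$ *blocking clients* with budget $2Nk+1$. Each has a private hub on the other side. Thus a line has $2Nk-\tau_k$ blocking clients of index at most $k$.

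Denote by $D^*$ the largest budget. Set $K_1=D^*+\rho$, $K=K_1+D^*$, and $H_e=K-D_e$.

In a round of $K+L$ snapshots, write $r_e=K+L+1-b_e$. Then (1) reads

$$a_e+r_e\le D_e+L. \tag{3}$$

It forces $a_e\le K_1<b_e$. As the server's links have capacity one, for every $t$ we have

$$|\{e:a_e\le t\}|\le t\ \text{ at each download hub},\qquad |\{e:r_e\le t\}|\le t\ \text{ at each upload hub}. \tag{4}$$

Conversely, positive integers satisfying (3) and (4) yield a schedule. At each hub, sort the clients by $a_e$ or $r_e$, and replace these values by their ranks. No value increases, and each hub handles at most one client per snapshot.

3) *Satisfiable formulas:* Take the choice from Lemma 1, and set $a_e=2N\alpha-N$ and $r_e=2N\beta-N$. A blocking client of index $k$ gets value $2Nk$ at its line's hub and value one at its private hub. Then (3) holds with $L=0$.

At a line's hub, the count in (4) increases only at $t=2Nk-N$ and $t=2Nk$. At the former it is at most $N+2N(k-1)=t$. At the latter it is at most $\tau_k+(2Nk-\tau_k)=t$. So $K$ snapshots suffice.

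4) *Formulas far from satisfiable:* Suppose $K+L$ snapshots suffice. Place job $e$ at $\alpha=\lceil(a_e-L)/(2N)\rceil$ and $\beta=M_e-\alpha$. By (3), $\beta\ge\lceil r_e/(2N)\rceil$.

Every job loading index $k$ then has value at most $2Nk+L$ at that hub. So does every blocking client of index at most $k$. By (4), the load is at most $\tau_k+L$. This contradicts Lemma 1, as $L<\rho/13$.

Last, the instance size is linear in the number $\nu$ of variables, times a tower of height $O(\rho)$. It remains polynomial when $\rho$ is a sufficiently small multiple of $\log^*\nu$. Then $\log^*I\le\log^*\nu+O(1)$, which gives the final claim. $\square$

## IV. ALGORITHM

We now show that Theorem 3 is tight. The main step replaces an arbitrary network by short lists, whose prefix sums control the flow on every arc.

### A. Balancing and Rerouting

**Lemma 6** (after [4])**.** *Consider lists of length at most $n$, whose entries are variables or their negatives. If each variable occurs at most four times in total, one can find values $\pm1$ in polynomial time such that every prefix sum has absolute value at most $16(1+\log n)$.*

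*Proof.* Start with all variables at zero. Call a variable and its entries *live* while its value is in $(-1,1)$. In a list with $t$ live entries, split these into consecutive groups of eight and a remainder. Regroup the list whenever its number of live entries falls to $t/2$ or less.

A list with live entries has fewer full groups than a quarter of its current live entries. Hence there are fewer full groups than live variables. We can therefore move the live variables, preserving the sum of every full group, until one reaches $\pm1$. We fix that variable and repeat.

Each list is grouped at most $1+\log n$ times. Between regroupings, a prefix sum changes only through at most eight entries, and thus by at most 16. $\square$

**Lemma 7.** *Let an integral single-source flow $\psi$ deliver one unit to the terminal of each item in a set $S$. Let $D$ and $M$ be positive integers. One can construct in polynomial time disjoint lists of items, each of length at most $5DM$, with the following property. If $\sigma\in\{\pm1\}^S$ has all prefix sums in $[-D,D]$, then one can efficiently deliver $1+\sigma_\omega$ to each item $\omega$ by a flow bounded by*

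$$(1+1/M)\,\psi+20D.$$

*Proof.* Put $g=5D$. Remove the cycles of $\psi$, and decompose it into one path per item.

Let the items walk backward along their paths, processing the nodes in reverse topological order. At each node, pack the items present into *bundles* of exactly $g$, which stop there. The fewer than $g$ remaining items walk on, or stay unbundled if the node is the source. Call the part walked by an item its *tail*. Each arc lies in fewer than $g$ tails.

The unwalked parts deliver $g$ units to each bundle. Dividing by $g$ and applying flow integrality, we obtain one path from the source to each bundle, with at most $\lceil\psi/g\rceil$ paths on each arc.

Take a spanning arborescence $T$ of the union of these paths, rooted at the source. Order the bundles by a depth-first traversal of $T$, and cut this order into blocks of $M$ bundles. The last block may be incomplete. Each block gives one list, written bundle by bundle.

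Given $\sigma$, denote by $\delta_b$ its sum over bundle $b$. Denote by $\bar\delta_b$ the average of these sums over the block of $b$, or zero if the block is incomplete. Then $|\bar\delta_b|\le D/M$. We add three flows:

1) Send $g+\bar\delta_b$ along the path of each bundle $b$.

2) On each arc of $T$, add the sum of $\delta_b-\bar\delta_b$ over the bundles below it.

3) Send $1+\sigma_\omega$ along the tail of each item $\omega$.

The first two deliver $g+\delta_b$ to each bundle, which is exactly what its tails need.

The terms $\delta_b-\bar\delta_b$ cancel over every complete block. Their sum is thus at most $2D$ in absolute value on a prefix of the bundle order, and at most $4D$ on an interval. The bundles below an arc of $T$ form an interval. That arc carries at least $g-D=4D$ from the first flow, so the total is nonnegative.

Finally, the total on any arc is at most $(g+D/M)(\psi/g+1)+4D+2g\le(1+1/M)\psi+20D$. $\square$

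### B. Solution Scheme

Algorithm 1 removes one binary digit of a fractional solution per iteration. Its parameter is $\varepsilon\in(0,1/2]$.

---

**Algorithm 1** Joint Rounding of Selection and Routing

---

1. Set $j\leftarrow\lceil\log(2/\varepsilon)\rceil$ and $\ell_0\leftarrow\lceil\log|\Omega|\rceil$.
2. Round $x$ to multiples of $2^{-\ell_0}$ without lowering $w\cdot x$.
3. **For** $\ell=\ell_0,\dots,1$:
   - Set $y\leftarrow2^\ell x$ and $S\leftarrow\{\omega:y_\omega\text{ is odd}\}$.
   - Pair the options in $S$, within clients as far as possible.
   - In both networks, form the lists of Lemma 7 with $M=2^{j+\ell}$ and $D=32(j+\ell+6)$.
   - Find $\sigma$, opposite on each pair, by Lemma 6. Negate it if $w\cdot\sigma<0$.
   - Set $x\leftarrow2^{-\ell}(y+\sigma)$, with $\sigma=0$ outside $S$, and reroute by Lemma 7.
4. Make both flows integral.

---

**Theorem 8.** *Let $x\ge0$ satisfy $x(\Omega_i)\le1$ and $x(\Omega)=m\in\mathbb Z$, and be served by $\phi^\downarrow$ and $\phi^\uparrow$. Algorithm 1 finds in polynomial time a selection of $m$ clients with utility at least $w\cdot x$. It is served by integral flows bounded by $(1+\varepsilon)\phi^\downarrow+C_0\log(1/\varepsilon)$ and $(1+\varepsilon)\phi^\uparrow+C_0\log(1/\varepsilon)$, where $C_0$ is an absolute constant.*

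*Proof.* For Line 2, maximize $w\cdot y$ subject to

$$\lfloor2^{\ell_0}x\rfloor\le y\le\lceil2^{\ell_0}x\rceil,\qquad y(\Omega_i)\le2^{\ell_0},\qquad y(\Omega)=2^{\ell_0}m.$$

These constraints are laminar, so an optimal vertex is integral. Replace $x$ by $2^{-\ell_0}y$. Demands increase only at terminals already reached, and by at most one in total. Hence each flow increases by at most one on every arc.

In iteration $\ell$, the total $y(\Omega)$ is even, so $S$ can be paired. The vector $y+\sigma$ is even and nonnegative, has the same total, and has no smaller utility. A client's total changes only if it was odd, and then by one. It therefore remains at most $2^\ell$.

For each current flow $\phi$, take an integral flow $\Psi\le\lceil2^\ell\phi\rceil$ serving $y$. By path decomposition, split off an integral flow $\psi\le\Psi$ delivering one unit to each option in $S$. Lemma 7 is applied to $\psi$.

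Each pair is one variable, with at most four occurrences in the lists of the two networks. With $k=j+\ell$, we have $160(k+6)\le2^{k+11}$, which is equivalent to $16(1+\log(5DM))\le D$. So Lemma 6 supplies signs as required by Lemma 7.

Adding the rerouted flow to $\Psi-\psi$ and rescaling, the new flow is at most

$$(1+2^{-j-\ell})\,\phi+641\cdot2^{-\ell}(j+\ell+6).$$

Over all iterations, the factors multiply to at most $1+2^{1-j}\le1+\varepsilon$. The additive terms sum to at most $641(j+8)$. Line 4 adds at most one more unit. Hence the theorem follows. $\square$

**Theorem 9.** *For given utilities and $c\ge2$, the following can be computed in polynomial time.*

*(i) If all link capacities are at most $c$ and (2) is feasible: a schedule with $m$ clients, at least the optimal utility, and overload $O(\log c)$.*

*(ii) If all link capacities are at least $c$, utilities are nonnegative, and $x(\Omega)=m$ is relaxed to $x(\Omega)\le m$: a schedule without overload, with a $1-O((\log c)/c)$ fraction of the optimal utility.*

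*Unless P = NP, neither order can be improved as $c\to\infty$.*

*Proof.* For (i), solve the linear relaxation of (2) and apply Theorem 8 with $\varepsilon=1/c$.

For (ii), add $m$ virtual clients of zero utility whose terminals are the sources, and solve the relaxation. Put $\theta=1-(1+C_0\log c)/c$, which we may assume is positive. Multiply the real options and the flows by $\theta$, and restore the total $m$ with virtual clients. Apply Theorem 8 with $\varepsilon=1/c$, and discard the virtual clients. A link of capacity $c'\ge c$ then carries at most $\theta(1+1/c)c'+C_0\log c\le c'$.

The last statement is Theorem 3 with unit utilities. $\square$

## V. COMPARISON WITH THE TWO-STAGE SCHEME

The first stage of UBNF, problem (17) of [1], minimizes a positive multiple of $\sum_i H_i a_i$ and ignores the upload network.

**Proposition 10.** *For every even $c\ge2$, there is a feasible instance with link capacities at most $c$ on which the two-stage scheme needs overload at least $c/4$ to serve the required clients. This holds even if both stages may use the overload and are solved exactly.*

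*Proof.* Put $n=c/2$ and $m=2n$. Use the six snapshots of Theorem 3, without padding. There is one download checkpoint $p$ and one upload checkpoint $q$. Their links have capacity $n$, and all others have capacity $c$.

There are $n$ slow clients with $H_i=1$ and $n$ fast clients with $H_i=1/2$. For both kinds, (1) means $b\ge a+2$. Every client has $p$ between its download taps. Fast clients have $q$ between their upload taps, and slow clients have both upload taps beyond $q$. Serving the fast clients early and the slow clients late is feasible.

With overload $\Delta\le n$, any $n+\Delta$ clients can be early, and no more. The first stage gives these places to all slow clients and $\Delta$ fast ones. Link $q$ must then carry $2n-\Delta$ units. Hence $2n-\Delta\le n+\Delta$, that is, $\Delta\ge c/4$. $\square$

## VI. CONCLUSION

For given utilities, the spare capacity needed by the two-stage scheme can be reduced from linear to logarithmic in the link capacity, and no further unless P = NP. Under the same assumption, no constant number of extra snapshots suffices, even with a single topology change.

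These are worst-case results. The constants in Algorithm 1 are too large for small capacities, and the hard instances have a server of unbounded degree and are not derived from orbital geometry. We have not shown that the bound in Theorem 5 is tight. Its true order, and whether it extends to a completely static topology, remain open.

## REFERENCES

[1] Y. Zhao, Z. Yu, C. Feng, L. You, L. Lei, and D. Yuan, "Orchestrating in the sky: Joint routing and client selection for federated learning in LEO networks," in *Proc. IEEE GLOBECOM*, 2025.

[2] W. Yu, H. Hoogeveen, and J. K. Lenstra, "Minimizing makespan in a two-machine flow shop with delays and unit-time operations is NP-hard," *Journal of Scheduling*, vol. 7, 2004.

[3] A. Linhares, N. Olver, C. Swamy, and R. Zenklusen, "Approximate multi-matroid intersection via iterative refinement," *Mathematical Programming*, vol. 183, 2020.

[4] G. Bohus, "On the discrepancy of 3 permutations," *Random Structures & Algorithms*, vol. 1, 1990.

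[5] K. Bérczi, S. Liu, V. Reis, and J. Tarnawski, "Weighted equitability and matroid-constrained discrepancy," arXiv:2608.13983, 2026.

[6] A. Newman, O. Neiman, and A. Nikolov, "Beck's three permutations conjecture: A counterexample and some consequences," in *Proc. IEEE FOCS*, 2012.

[7] J. Chuzhoy and J. Naor, "New hardness results for congestion minimization and machine scheduling," *Journal of the ACM*, vol. 53, 2006.

[8] D. Pálvölgyi, "Indecomposable coverings with concave polygons," *Discrete & Computational Geometry*, vol. 44, 2010.

[9] J. Matoušek, "The determinant bound for discrepancy is almost tight," arXiv:1101.0767, 2011.

[10] P. Chalermsook and J. Chuzhoy, "Resource minimization for fire containment," in *Proc. ACM-SIAM SODA*, 2010.

[11] L. Lovász, J. Spencer, and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European Journal of Combinatorics*, vol. 7, 1986.

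[12] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows: Theory, Algorithms, and Applications*. Prentice-Hall, 1993.

[13] U. Feige, "A threshold of ln n for approximating set cover," *Journal of the ACM*, vol. 45, 1998.
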